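# Guarded Sums and a Law of the Iterated Logarithm for Bursts of Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Outliers in ordered data often arrive in bursts. This article determines how far a burst must be allowed to move an estimate of location when the number, positions and lengths of the bursts are unknown. Take $n$ independent Gaussian observations with known variance $\sigma^2$, and fix $\eta>0$. We construct an estimator whose mean squared error on clean data is at most $(1+\eta)\sigma^2/n$. Each burst of length $L$ adds
$$\sigma\{(2+\eta)\sqrt{2L\log\log L}+O(\sqrt L)\}/n$$
to its error bound. The bursts may be chosen after seeing the data, provided that they cover at most a small fraction of the sample, depending on $\eta$. No estimator can replace $2+\eta$ by a constant below $2$.

A second estimator is the median of the sample mean and two order statistics selected by a Haar pyramid. It needs no tuning parameters or scale estimate, runs in linear time and has breakdown point at least $0.39$. For iid data from any continuous distribution, with at most one per cent altered, it estimates the median at the same cost per burst, up to a constant and on the quantile scale. The pyramid also yields the Gaussian asymptotic minimax bias, up to constants, for every finite mixture of dyadic burst lengths with small total contamination.

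KEYWORDS: GUARD ESTIMATOR, PATCHY OUTLIERS, MINIMAX BIAS, MULTISCALE MEANS, ITERATED LOGARITHM, UNTRUSTED BATCHES

## 1 Introduction

A sensor sticks for an hour, or one contributor uploads a run of bad records. A classical robust estimator limits the effect of each bad value to order $1/n$, so a run of $L$ of them can cost order $L/n$. This is unavoidable for estimators that ignore the order of the data. To them, one burst of length $\varepsilon n$ looks like $\varepsilon n$ scattered outliers, and the bound of Huber (1964) forces a bias of order $\varepsilon$.

Our starting point is the article that introduced multimeans and the guard estimator, which we call the source article. It seeks location estimators that are efficient, robust, fast and free of tuning parameters. Its multimeans are built from averages over dyadic blocks. Its guard estimator returns the sample mean unless the mean leaves an interval between two guard values. The source article treats dependence on data order as a defect and removes it by sorting. Here we keep the order and place guards at every scale.

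The basic device is short enough to give at once. Let $w$ be nondecreasing with $w(0)=0$, and let $a\le b$. The *guarded sums* $U_t=U_t(x;a,b)$ of $x_1,\dots,x_n$ are defined by $U_0=0$ and
$$U_t=\operatorname{median}\big(G_t^-,\;U_{t-1}+x_t,\;G_t^+\big),\tag{1}$$
where
$$G_t^-=\max_{0\le s<t}\{U_s+a(t-s)-w(t-s)\},\qquad G_t^+=\min_{0\le s<t}\{U_s+b(t-s)+w(t-s)\}.$$
The data are added as usual until some stretch contributes too much or too little for a location in $[a,b]$.

**Example 1.** Take $a=b=0$, $w(L)=2\sqrt L$ and $x=(1,-1,9,9,9,9,-1,1)$. The guarded sums are $1,0,2,2.83,3.46,4,3,4$. The burst contributes $4$, whereas clipping each observation at $\pm2$ lets it contribute $8$. For a burst of one hundred nines the contributions would be $20$ and $200$.

We show that the critical choice is $w(L)\approx\sigma\sqrt{2L\log\log L}$, and that no other estimator improves on the resulting leading constant.

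Martin and Yohai (1986) extended the influence function of Hampel (1974) to time series with patchy outliers. The closest rates that we know concern untrusted batches. If the data come in known batches of one size $L$, and a fraction $\varepsilon$ of batches is corrupt, the bias is of order $\varepsilon/\sqrt L$; see Qiao and Valiant (2018), Yin et al. (2018) and Jain and Orlitsky (2020). That is a cost of $\sqrt L/n$ per batch. We allow unknown boundaries and all lengths at once, and prove that this cost is then unattainable.

Another approach is to detect and delete anomalous segments (Arias-Castro et al., 2005; Fisch et al., 2022). Detecting a short segment requires about $\sqrt{2\log n}$ standard errors, and our guards lie well below that level. An iterated logarithm also appears in adaptive testing (Spokoiny, 1996), as the price of not knowing the scale. Here an extra factor remains even when the frequency of each burst length is known. Multiscale estimators built from order statistics, such as that of Wang and Gao (2026), are subject to Huber's bound.

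Part I establishes the sharp cost of a burst. Section 2 defines the estimator, Section 3 gives its properties and Section 4 gives the lower bound. Part II moves the guards onto the Haar pyramid. Section 5 presents the linear-time estimator and Section 6 finds the minimax bias for mixtures of lengths. Section 7 discusses limitations. The main proofs are in the appendices.

# Part I: The Cost of a Burst

## 2 Estimation by Guarded Sums

### 2.1 Burst Contamination

**Definition 1 (Cover).** Let $X=(X_1,\dots,X_n)$ be the clean data and $Y$ the observed data. A *cover* is a finite family $\mathcal I$ of intervals of $\{1,\dots,n\}$ such that $Y_i=X_i$ outside their union. Its total length is $\operatorname{len}(\mathcal I)=\sum_{I\in\mathcal I}|I|$.

The cover and the altered values may depend on $X$ in any way, as in the definition of the replacement breakdown point. The estimator sees only $Y$. We write
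$$\ell(L)=\log(3+\log_2L),$$
so that $\ell(L)=\log\log L+O(1)$ as $L\to\infty$.

In Part I, $X_i=\theta+\xi_i$. The errors $\xi_i$ are independent and symmetric about zero, and
$$\mathbb E\exp[s\{g(\xi_i)-\mathbb Eg(\xi_i)\}]\le\exp(s^2\sigma^2/2)\tag{2}$$
for all real $s$ and all 1-Lipschitz $g$, with $\sigma$ known. Condition (2) holds for $N(0,\sigma^2)$ errors and for errors bounded by $\sigma$.

### 2.2 The Estimator

The sums (1) need an interval containing $\theta$. We supply one by repeated shrinking.

**Definition 2.** Fix $\eta'>0$, $A_0>0$ and an integer $K\ge2$. In (1) use
$$w(L)=\sigma\sqrt L\,\kappa(L),\qquad \kappa(L)=(1+\eta')\sqrt{2\ell(L)}+A_0 .$$
Put $\delta_i=\sigma2^i/\sqrt n$ for $i\in\mathbb Z$, and
$$\Gamma(m,\delta)=\operatorname{median}\{m-\delta,\;n^{-1}U_n(Y;m-\delta,m+\delta),\;m+\delta\}.$$
Set $m_i=\bar Y$ whenever $\delta_i\ge\max_t|Y_t-\bar Y|$, and continue downwards by
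$$m_{i-K}=\Gamma(m_i,\delta_i).$$
Along each of the $K$ residue classes modulo $K$, $m_i$ converges as $i\to-\infty$. The estimator $\hat\theta$ is the average of the $K$ limits.

**Remark 1.** The definition is consistent. If all the observations lie in $[\bar Y-\delta,\bar Y+\delta]$, no guard acts and $\Gamma(\bar Y,\delta)=\bar Y$. The limits exist because $|m_{i-K}-m_i|\le\delta_i$.

**Remark 2.** The guards in (1) are the extension formulae of McShane (1934). Shrinking a clipping range is in the spirit of Lepski (1990) and Biswas et al. (2020). The analysis of a single shrinking sequence loses a constant factor. Averaging $K$ staggered sequences reduces that factor to $1+8/K$.

## 3 Properties of the Estimator

**Theorem 1.** For every $\eta\in(0,1)$ there are constants $A,\varepsilon_0>0$ and a choice of $\eta',A_0,K$, all depending only on $\eta$, with the following property. Let $n\ge1$, and let the errors be independent, symmetric and satisfy (2). There is a function $Z\ge0$ of the errors alone, with
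$$\mathbb EZ^2\le1+\eta,\qquad \mathbb P(Z>A+3x)\le e^{-x^2/2}\quad(x\ge0),$$
such that, for every $Y$ and every cover with $\operatorname{len}(\mathcal I)\le\varepsilon_0n$,
$$|\hat\theta(Y)-\theta|\le\frac{\sigma Z}{\sqrt n}+\frac\sigma n\sum_{I\in\mathcal I}\Big\{(2+\eta)\sqrt{2|I|\,\ell(|I|)}+A\sqrt{|I|}\Big\}.\tag{3}$$

Appendix A contains the proof. Taking the empty cover shows that the Gaussian efficiency is at least $1/(1+\eta)$ at every sample size.

**Example 2.** Suppose $\varepsilon n$ observations are altered, with $\varepsilon\le\varepsilon_0$. If they are scattered, the last term of (3) is of order $\sigma\varepsilon$, as for the median. If they form bursts of length $L$, it is of order $\sigma\varepsilon\sqrt{\ell(L)/L}$. If they form $o(n)$ bursts of any lengths, $\hat\theta$ is consistent although a fixed fraction of the data is corrupt.

**Corollary 1 (Multivariate data).** Let the $X_i$ be independent $N(\theta,\sigma^2I_d)$ with $\sigma$ known. There are absolute constants $C,\varepsilon_0$ and an estimator $\hat\theta$ such that, for each $x>0$, with probability at least $1-e^{-x}$,
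$$\|\hat\theta-\theta\|\le C\sigma\Big\{\sqrt{(d+x)/n}+n^{-1}\sum_{I\in\mathcal I}\sqrt{|I|\,\ell(|I|)}\Big\}$$
for every $Y$ and every cover with $\operatorname{len}(\mathcal I)\le\varepsilon_0n$.

*Proof.* Take a $1/2$-net of the unit sphere with at most $5^d$ points $v$. Apply Theorem 1, with $\eta=1/2$, to each projected sample to obtain $\hat\theta_v$. Let $\hat\theta$ minimize $\max_v|\langle v,\hat\theta\rangle-\hat\theta_v|$. Then $\|\hat\theta-\theta\|\le4\max_v|\hat\theta_v-\langle v,\theta\rangle|$, and a union bound finishes the proof. ∎

## 4 The Iterated Logarithm Is Necessary

**Definition 3.** Let the errors be iid $N(0,\sigma^2)$. A function $c:\mathbb N\to[0,\infty)$ is an *attainable cost* if there are $\varepsilon_0>0$ and estimators $\hat\theta_n$ with the following property. For every $\theta$ and $\zeta>0$, on an event of probability tending to one,
$$|\hat\theta_n(Y)-\theta|\le\zeta+n^{-1}\sum_{I\in\mathcal I}c(|I|)\tag{4}$$
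for every $Y$ and every cover with $\operatorname{len}(\mathcal I)\le\varepsilon_0n$.

The cost is *obliviously attainable* if (4) is required only for each sequence of random contaminations whose covers and replacement values are independent of the errors.

The definition asks for no efficiency, equivariance or rate of convergence.

**Theorem 2.** Let $t\ge1$.

(a) If $c$ is attainable, then
$$\#\{j\ge0:\;c(2^j)\le2\sigma t\,2^{j/2}\}\le72\,t^5e^{t^2/2}.$$

(b) If $c$ is obliviously attainable, the same bound holds with $2\sigma t$ replaced by $\sigma t$.

The proof is given in Appendix B. For $0<\rho<1$, take $t=\rho\sqrt{2\log J}$ in (a). Then only $J^{\rho^2+o(1)}$ of the first $J$ dyadic lengths can satisfy $c(L)\le2\rho\sigma\sqrt{2L\log\log L}$. Combining this with Theorem 1 gives the law in our title.

**Corollary 2.** For iid $N(0,\sigma^2)$ errors,
$$\inf_{c\ \mathrm{attainable}}\ \limsup_{L\to\infty}\frac{c(L)}{\sqrt{2L\log\log L}}=2\sigma .$$

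Part (b) shows that the iterated logarithm is needed even when the bursts are placed without looking at the data.

# Part II: Guards on the Haar Pyramid

## 5 A Distribution-Free Guard Estimator

### 5.1 Definition

We now replace the observations by signs, which removes the need for a scale. We also guard only dyadic blocks, which makes the computation fast.

**Definition 4 (Guarded pyramid).** Let $J=\lceil\log_2n\rceil$ and take bounds $b_0\ge1$ and $b_1,\dots,b_J\in(0,\infty]$. For $y\in\mathbb R$ put $s_{0,i-1}=1$ if $Y_i>y$, and $s_{0,i-1}=-1$ otherwise. Pad with zeros to length $2^J$. For $j=1,\dots,J$ let
$$s_{j,k}=\operatorname{median}(-b_j,\;s_{j-1,2k}+s_{j-1,2k+1},\;b_j).$$
The level totals are $T_j(y)=\sum_ks_{j,k}$.

Level $j$ corresponds to blocks of length $2^j$. Without the guards, the $s_{j,k}$ are unnormalized Haar father coefficients of the signs. An earlier estimator built by repeated robust aggregation is the remedian of Rousseeuw and Bassett (1990).

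**Definition 5 (Pyramid guard).** Put $\mu_j=2^{-j/2}\sqrt{\log(j+2)}$ and $b_j=5\cdot2^j\mu_j$. Let $d(y)$ be the sign of $T_j(y)$ at the smallest $j$ for which $|T_j(y)|>n\mu_j/4$. Let $d(y)=0$ if there is no such $j$. Define
$$G^-=\min\{y:d(y)\le0\},\qquad G^+=\min\{y:d(y)=-1\},$$
$$\operatorname{pguard}(Y)=\operatorname{median}(G^-,\bar Y,G^+).$$

Every $T_j$ is nonincreasing and right-continuous in $y$, and hence so is $d$. Thus $G^-\le G^+$, and both are order statistics. The estimator is affine equivariant.

### 5.2 Properties and Computational Effort

**Theorem 3.**

(a) The pyramid guard can be computed in $O(n)$ arithmetic operations and comparisons. Its replacement breakdown point is at least $0.39$.

(b) Let the $X_i$ be iid with continuous distribution function $F$, and let $x\ge1$. With probability at least $1-e^{-x}$,
$$\big|F\{\operatorname{pguard}(Y)\}-\tfrac12\big|\le C\Big\{\sqrt{\frac{x+\ell(n)}n}+\frac1n\sum_{I\in\mathcal I}\sqrt{|I|\,\ell(|I|)}\Big\}$$
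for every $Y$ and every cover with $\operatorname{len}(\mathcal I)\le n/100$. Here $C$ is an absolute constant.

(c) Suppose also that $F$ has finite variance, that its mean is a median, and that $F$ is Lipschitz near that point. Then $\mathbb P\{\operatorname{pguard}(X)=\bar X\}\to1$.

See Appendix C for the proof. By (c), the estimator is asymptotically fully efficient at the Gaussian. It therefore meets all four aims of the source article. By Theorem 2, its cost per burst also has the smallest possible order.

## 6 Minimax Bias for a Mixture of Lengths

Let the errors be iid $N(0,\sigma^2)$. Let $\pi=(\pi_0,\pi_1,\dots)$ be nonnegative, nonzero and finitely supported. Permit covers made of at most $\pi_jn$ intervals of length $2^j$, for each $j$.

Define $B(\pi)$ as the infimum of the numbers $b$ for which some sequence of estimators satisfies the following: for every $\theta$, with probability tending to one, $|\hat\theta_n(Y)-\theta|\le b$ for all permitted $Y$. The estimators may depend on $\pi$.

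**Theorem 4.** Suppose $\sum_j2^j\pi_j\le1/320$. Arrange the numbers $a_j=2^{j/2}\pi_j$ as $a_{(1)}\ge a_{(2)}\ge\cdots$, and put
$$\Psi(\pi)=\sum_{r\ge1}a_{(r)}\sqrt{\log(er)} .$$
Then $C^{-1}\sigma\Psi(\pi)\le B(\pi)\le C\sigma\Psi(\pi)$ for an absolute constant $C$.

Appendix D gives the proof. With a single length, Theorem 4 recovers the orders of Huber's bias and of the batch bias. With $r$ lengths, each of which alone causes bias of order $a$, the bias is of order $ra\sqrt{\log(er)}$. So bursts of different lengths can do more harm together than the sum of their separate harms, by an unbounded factor.

## 7 Discussion and Questions

**Remark 3.** The estimator of Theorem 1 needs $\sigma$, and one direct evaluation of (1) takes $O(n^2)$ operations. The pyramid guard avoids both drawbacks, but its bound has an unspecified constant and the extra term $\sqrt{\ell(n)/n}$. We do not know whether the sharp constant is attainable in linear time.

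**Remark 4.** The constants have not been optimized. In particular $\varepsilon_0$ is very small when $\eta$ is, and the convergence proved in Theorem 3(c) is slow. We make no claim about performance at practical sample sizes.

**Remark 5.** The upper bounds extend to patches in images. List a dyadic grid in $p$ dimensions so that every dyadic cube is an interval. Any cube of volume $V$ is then covered by $2^p$ intervals of length at most $2^pV$.

**Remark 6.** For oblivious contamination our results place the constant of Corollary 2 between $\sigma$ and $2\sigma$. Its value remains open, as does the case of serially dependent errors.

## A Proof of Theorem 1

Rescale so that $\sigma=1$. Suppose that $H$ is a function of $L$ of the errors and is 1-Lipschitz in each. Applying (2) to its martingale differences gives $\mathbb Ee^{s(H-\mathbb EH)}\le e^{s^2L/2}$. Hence, for $y\ge0$,
$$\mathbb P(H-\mathbb EH\ge y\sqrt L)\le e^{-y^2/2},\qquad\operatorname{var}H\le L.\tag{5}$$

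**Lemma 1.** The guarded sums have the following properties.

(i) $G_t^-\le G_t^+$, and for $s\le t$,
$$a(t-s)-w(t-s)\le U_t-U_s\le b(t-s)+w(t-s).$$

(ii) $U_t$ is nondecreasing in $a$, $b$ and each $x_i$. Raising one $x_i$ by $h$ raises $U_t$ by at most $h$. Raising $a$ and $b$ by at most $h$ raises $U_t$ by at most $th$.

(iii) $U_t(x+\theta;a+\theta,b+\theta)=U_t(x;a,b)+t\theta$, and $U_t(-x;-b,-a)=-U_t(x;a,b)$.

(iv) If $\mathcal I$ is a cover, then
$$|U_n(Y;a,b)-U_n(X;a,b)|\le\sum_{I\in\mathcal I}\{2w(|I|)+(b-a)|I|\}.$$

*Proof.* If (i) holds up to time $t-1$, then $U_{t-1}+a$ lies between $G_t^-$ and $G_t^+$, because $w$ is nondecreasing. So (i) holds at time $t$. Parts (ii) and (iii) follow by induction from (1), since maxima, minima and medians are monotone and commute with adding a constant.

For (iv), order the intervals by left endpoint and delete from each the part covered earlier. This leaves disjoint intervals that are no longer than before. Let $D_t=\max_{s\le t}|U_s(Y)-U_s(X)|$. If $Y_t=X_t$, then $D_t=D_{t-1}$. Across an interval $I$, part (i) shows that $D_t$ grows by at most $2w(|I|)+(b-a)|I|$. ∎

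By (iii) and symmetry of the errors, $\mathbb EU_t(\xi;0,0)=0$. The main step is to show that moving a guard changes this mean very little.

**Lemma 2.** Given $\eta',\beta>0$, if $A_0$ is large enough then $\mathbb EU_n(\xi;0,b)\le\beta nb$ for all $n$ and all $b\ge0$.

*Proof.* Write $V_t=U_t(\xi;0,b)$. Call $(s,t]$ *tight* if $V_t-V_s=b(t-s)+w(t-s)$.

*Step 1: the derivative.* As a function of $b$, $V_t$ is continuous and piecewise linear. Just to the right of a given $b$, it coincides with one of
$$V_{t-1}+\xi_t,\qquad V_s-w(t-s),\qquad V_s+b(t-s)+w(t-s).$$
In the last case $(s,t]$ is tight. By induction, the right derivative of $V_n$ is at most the number of indices that lie in a tight interval. It therefore suffices to show, for every $b\ge0$, that each index lies in a tight interval with probability at most $\beta$.

*Step 2: removing the past.* Fix $s$ and $L$. Let $W_r=U_r\{(\xi_{s+1},\xi_{s+2},\dots);0,0\}$ and $M=\max_{0\le q\le L}(-W_q)$. Put $C_r=V_s+br+M$. We claim that
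$$V_{s+r}\le C_r+W_r\qquad(0\le r\le L).\tag{6}$$
This is clear for $r=0$. Assume it for all smaller $r$, and write (1) as $\max\{G^-_t,\min(U_{t-1}+x_t,G^+_t)\}$.

The inner minimum for $V_{s+r}$ exceeds the inner minimum for $W_r$ by at most $C_r$. So it is at most $C_r+W_r$. The terms of the lower guard from times $s+q$, $0\le q<r$, satisfy
$$V_{s+q}-w(r-q)\le C_r+W_q-w(r-q)\le C_r+W_r.$$
Those from times $u<s$ satisfy
$$V_u-w(s+r-u)\le V_u-w(s-u)\le V_s\le C_r+W_r.$$
This proves (6). Hence
$$V_{s+L}-V_s-bL\le H_{s,L}:=\max_{0\le q\le L}(W_L-W_q).$$
Each $W_q$ is nondecreasing and 1-Lipschitz in each error, so $H_{s,L}$ is 1-Lipschitz in each error.

Fix an integer $k\ge36$ with $p:=(1-3/\sqrt k)(1+\eta')>1$. Since $\kappa$ is nondecreasing, $w(L')\le w(L)/\sqrt k$ whenever $L'\le L/k$. Every $q\in[0,L]$ is within $L/k$ of one of at most $k+1$ multiples of $\lceil L/k\rceil$ in $[0,L]$. Each $W_q$ is centred and sub-Gaussian with variance proxy $L$. By Lemma 1(i) and the usual maximal inequality,
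$$\mathbb EH_{s,L}=\mathbb EM\le\sqrt{2L\log(k+1)}+w(L)/\sqrt k.\tag{7}$$

*Step 3: summing over scales.* Suppose that $i$ lies in a tight interval of length $L\in[2^j,2^{j+1})$. Round its endpoints inwards to multiples of $\lceil2^j/k\rceil$, obtaining $(s',s'+L']$. Each removed piece is shorter than $L/k$. By Lemma 1(i),
$$H_{s',L'}\ge V_{s'+L'}-V_{s'}-bL'\ge(1-2/\sqrt k)\,w(L).$$
Let $A_1=A_0/2-\sqrt{2\log(k+1)}$, which we may assume positive. Using (7) and $L'\le L$,
$$H_{s',L'}-\mathbb EH_{s',L'}\ge\sqrt{L'}\,\big\{p\sqrt{2\log(j+3)}+A_1\big\}.$$
Both rounded endpoints are within $2^{j+1}$ of $i$, so there are at most $(4k+1)^2$ possible pairs. By (5), the probability that $i$ lies in a tight interval is at most
$$(4k+1)^2e^{-A_1^2/2}\sum_{j\ge0}(j+3)^{-p^2}.$$
This is at most $\beta$ when $A_0$ is large. ∎

We can now prove the theorem. Take
$$\eta'=\eta/10,\qquad K=\lceil8/\eta'\rceil,\qquad\gamma=2^{-K}/(2K),\qquad\varepsilon_0=\gamma/2.$$
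We choose $\beta\le\gamma/8$ below, and then take $A_0$ from Lemma 2.

*The noise.* For $i\in\mathbb Z$ let
$$R_i=n^{-1/2}\{U_n(\xi;0,2\delta_i)-U_n(\xi;-2\delta_i,0)\},$$
and put
$$Z_0=n^{-1/2}|U_n(\xi;0,0)|+\sup_i(R_i-\gamma2^i)_+ .$$
Lemmas 1 and 2 give $0\le R_i\le2^{i+1}$ and $\mathbb ER_i\le4\beta2^i\le\gamma2^{i-1}$. By Lemma 1(ii), $\sqrt nR_i$ is 1-Lipschitz in each error. So (5) gives, for $x\ge0$,
$$\mathbb P(R_i-\gamma2^i>x)\le\exp(-x^2/2-\gamma^24^i/8).\tag{8}$$
Consequently
$$\mathbb E\sup_i(R_i-\gamma2^i)_+^2\le\sum_{i\in\mathbb Z}\min\{8\beta4^i,\;2\exp(-\gamma^24^i/8)\}.$$
The right side tends to zero with $\beta$, by dominated convergence. Choose $\beta$ to make it at most $\eta'^2$. Then (5) gives $\mathbb EZ_0^2\le(1+\eta')^2$.

For $i\le0$ we have $R_i\le2$. So (5) and (8) also give $\mathbb P(Z_0>2+2x)\le C_\gamma e^{-x^2/2}$.

*One step.* Put
$$E=Z_0/\sqrt n+2n^{-1}\sum_{I\in\mathcal I}w(|I|).$$
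Suppose $|m-\theta|\le\delta_i$. By Lemma 1(ii) and (iii), both $U_n(X;m-\delta_i,m+\delta_i)-n\theta$ and $U_n(\xi;0,0)$ lie between $U_n(\xi;-2\delta_i,0)$ and $U_n(\xi;0,2\delta_i)$. Projection onto an interval containing $\theta$ cannot increase the error. With Lemma 1(iv), this gives
$$|\Gamma(m,\delta_i)-\theta|\le E+(\gamma+2\varepsilon_0)\delta_i=E+\delta_{i-K}/K.\tag{9}$$

*All steps.* Fix a residue class. For large $i$, $|m_i-\theta|\le\delta_i$. By (9) this persists as $i$ decreases, for as long as $\delta_i\ge2E$. If $E=0$, the limit is $\theta$.

Otherwise let $\delta^*$ be the largest $\delta_i<2E$ in the class. By (9) the corresponding $m_i$ is within $E+\delta^*/K$ of $\theta$. The later moves total at most $\delta^*/(1-2^{-K})$. So the limit is within $E+2\delta^*$ of $\theta$.

The $K$ values of $\delta^*$ are distinct terms, all below $2E$, of a geometric sequence with ratio two. Their sum is less than $4E$. Averaging gives
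$$|\hat\theta-\theta|\le(1+8/K)E\le(1+\eta')E.$$
Take $Z=(1+\eta')Z_0$. Since $(1+\eta')^4\le1+\eta$ and $2(1+\eta')^2\le2+\eta$, the theorem follows for large $A$. ∎

## B Proof of Theorem 2

Take $\sigma=1$ and let $N$ be a power of two. In this appendix $B$ ranges over the dyadic blocks of $\{1,\dots,N\}$, and $\phi$ is the standard normal density in the relevant dimension. Expectations of functions of $x$ are under $\phi$.

A *decomposition* is an identity
$$\sum_{i=1}^Nx_i=\sum_Bf_B(x_B),$$
where each $f_B$ is integrable, has mean zero and depends only on the coordinates in $B$. Put $\alpha_B=\mathbb E|f_B|/2=\mathbb Ef_B^+=\mathbb Ef_B^-$.

**Lemma 3.** Given a decomposition and $\Delta,\zeta>0$, there is a coupling of $X\sim N(0,I_N)$ and $Y\sim N(\Delta\mathbf 1,I_N)$, with a random cover $\mathcal I$ by dyadic blocks, such that
$$\mathbb P(B\in\mathcal I)\le\Delta\alpha_B+\zeta\,\mathbf 1\{|B|=N\}.$$

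*Proof.* Let $h$ be small. Given $X=x$ with $h\sum_Bf_B^-(x_B)\le1$, select at most one block, choosing $B$ with probability $hf_B^-(x_B)$. Redraw its coordinates from the density $f_B^+\phi/\alpha_B$. For other $x$ do nothing.

Without that exception, the move would remove density $h\sum_Bf_B^-\phi$ and add density $h\sum_Bf_B^+\phi$. By integrability, the exception changes the result by $o(h)$ in $L^1$. The new density is therefore $(1+h\sum_ix_i)\phi+o(h)$, which is within $o(h)$ of the $N(h\mathbf 1,I_N)$ density. A maximal coupling makes the law exact, by altering the whole block with probability $o(h)$.

Compose $\Delta/h$ translated copies of this step, and put every altered block in $\mathcal I$. The lemma follows when $\Delta/h$ is a large integer. ∎

The next lemma shows that a sum of Gaussians is nearly reproduced by its rare large block sums, if enough scales are used. Let $\mathcal J$ be a set of $r$ levels and let $u>0$. For blocks with $\log_2|B|\in\mathcal J$, define
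$$Z_B=|B|^{-1/2}\sum_{i\in B}x_i,\qquad g(z)=\frac{\operatorname{sign}(z)\mathbf 1\{|z|>u\}}{2\phi(u)},\qquad g_B=\frac{\sqrt{|B|}}r\,g(Z_B).$$
For a block $B'$ at level $\max\mathcal J$ or above, let $Q_{B'}=\sum_{i\in B'}x_i-\sum_{B\subseteq B'}g_B$.

**Lemma 4.** These functions have mean zero, and
$$\mathbb E|g_B|\le\frac{\sqrt{|B|}}{ru},\qquad\mathbb EQ_{B'}^2\le\frac{4|B'|e^{u^2/2}}{ru}.$$

*Proof.* The functions are odd. Let $Z$ be standard normal. Direct integration gives $\mathbb EZg(Z)=1$. Mills' inequality gives $\mathbb E|g(Z)|\le1/u$ and $\mathbb Eg(Z)^2\le1/\{2u\phi(u)\}$.

The function $q(z)=z-g(z)$ is orthogonal to all polynomials of degree at most two, and $v:=\mathbb Eq(Z)^2\le\mathbb Eg(Z)^2$. Its Hermite expansion shows that $|\mathbb Eq(Z)q(Z')|\le\rho^3v$ for a standard normal pair with correlation $\rho\ge0$.

Now $Q_{B'}=r^{-1}\sum_{B\subseteq B'}\sqrt{|B|}\,q(Z_B)$. Disjoint blocks are independent, and nested blocks at levels $j,j'$ have $\rho=2^{-|j-j'|/2}$. So each ordered pair of levels contributes at most $r^{-2}|B'|2^{-|j-j'|}v$ to the variance. The total is at most $3|B'|v/r$, and $3\sqrt{\pi/2}<4$. ∎

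*Proof of (a).* Suppose that $c(2^j)\le2t2^{j/2}$ on a finite set $\mathcal J$ of $r>72t^5e^{t^2/2}$ levels. Take $N=2^{\max\mathcal J}$ and $u=t+1/t$. Use the $g_B$ as a decomposition, adding $Q_{\{1,\dots,N\}}$ to the function for the whole block. By Lemma 4,
$$\lambda:=N^{-1}\sum_Bc(|B|)\alpha_B\le\frac tu+2t\sqrt{\frac{e^{u^2/2}}{ru}} .$$
Here $t/u=1-1/(t^2+1)$. Also
$$4t^2(t^2+1)^2e^{u^2/2}/u\le16e^{3/2}t^5e^{t^2/2}<r.$$
Hence $\lambda<1$. Fix $\lambda'\in(\lambda,1)$.

Let $n\to\infty$ through multiples of $N$, and apply Lemma 3 independently on consecutive blocks of length $N$. Choose $\Delta$ small, and then $\zeta$ small. By the law of large numbers, with probability tending to one the cover satisfies
$$\operatorname{len}(\mathcal I)\le\varepsilon_0n,\qquad\sum_Ic(|I|)\le\lambda'\Delta n.$$
So (4) at $\theta=0$ gives $\hat\theta_n(Y)\le\lambda'\Delta+o_P(1)$. But $Y$ is a clean sample with location $\Delta$. So (4) with the empty cover gives $\hat\theta_n(Y)\to\Delta$ in probability, a contradiction.

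*Proof of (b).* The same decomposition now has $\lambda<1/2$. Let $h$ be small. Select at most one block independently of the data, choosing $B$ with probability $h\alpha_B$.

Let $P_0$ be the law obtained from $N(0,I_N)$ by redrawing the selected block from $f_B^+\phi/\alpha_B$. Let $P_1$ be obtained from $N(h\mathbf 1,I_N)$ by redrawing it from $f_B^-\phi/\alpha_B$. Up to $o(h)$ in $L^1$, both have density
$$\Big\{1+h\sum_B(f_B^+-\alpha_B)\Big\}\phi.$$
Their total variation distance $\nu$ is therefore $o(h)$.

We have $P_0+(P_1-P_0)^+=P_1+(P_0-P_1)^+$. So the two laws can be made equal by replacing the whole block, independently of the data, with probability $\nu/(1+\nu)$. Repeat this on consecutive blocks. The observed data then have the same law under $\theta=0$ and $\theta=h$. The cost per observation tends to $\lambda h+o(h)$, which is less than $h/2$ for small $h$, and the covered fraction is $O(h)$. So (4) cannot hold at both locations. ∎

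## C Proof of Theorem 3

**Lemma 5.** Consider the pyramid of Definition 4.

(i) Changing the signs inside one dyadic block of level $l\le j$ changes $T_j$ by at most $2b_l$.

(ii) If the $n$ signs are iid with mean $\mu\ge0$, then $0\le\mathbb ET_j\le n\mu$. Each tail of $T_j-\mathbb ET_j$ beyond $x$ has probability at most $e^{-x^2/(2n)}$.

(iii) Suppose also that $b_l\ge2^l\mu+2+2^{l/2}y_l$ for $1\le l\le j$, where $y_l\in[0,\infty]$ and $\sum_le^{-y_l^2/2}\le1/4$. Then $\mathbb ET_j\ge n\mu/2$.

*Proof.* For (i), the value at that block changes by at most $2b_l$, and clipping never enlarges a difference.

Let $S$ be $T_j$, or a sum $s_{l-1,2k}+s_{l-1,2k+1}$ before clipping. It is an odd, nondecreasing function of the signs. Let $D_iS\in[0,2]$ be its increase when sign $i$ goes from $-1$ to $1$. Then $\mathbb ES=0$ at $\mu=0$, and differentiating the product measure gives
$$\frac{d}{d\mu}\mathbb ES=\frac12\sum_i\mathbb ED_iS.$$
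If $S$ depends on $m$ signs, it follows that $0\le\mathbb ES\le m\mu$. The bounded differences inequality (McDiarmid, 1989) bounds each tail by $e^{-x^2/(2m)}$. This proves (ii).

For (iii), $D_iT_j=2$ whenever every ancestor of $i$, at each level $1\le l\le j$, has sum before clipping in $[-b_l+2,b_l-2]$. By the previous paragraph, this has probability at least $1-2\sum_le^{-y_l^2/2}\ge1/2$, for every sign mean in $[0,\mu]$. So the derivative of $\mathbb ET_j$ is at least $n/2$ on that range. ∎

The constants of Definition 5 satisfy $1.26\le\mu_j^2/\mu_{j+1}^2\le2$ and $\mu_0<0.84$. For $1\le l\le j$,
$$b_l-2^l\mu_j-2\ge2.6\cdot2^{l/2}\sqrt{\log(l+2)}.$$
Since $\sum_{l\ge1}(l+2)^{-3}<1/4$, Lemma 5(iii) applies to $T_j$ with $\mu=\mu_j$.

*Proof of (a).* If at most $0.39n$ observations are replaced, then $T_0(y)\ge0.22n>n\mu_0/4$ for $y$ below all the clean data. The opposite inequality holds above them. So both guards stay in the range of the clean data.

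Each guard can be found by bisection over the observations. In each round, evaluate $d$ at the median of the remaining candidates, found by linear-time selection (Blum et al., 1973). Then discard at least half of the candidates, including all ties with the pivot.

Between consecutive rounds, only candidates from the earlier round can change sign. A set of $m$ leaves has at most $\sum_l\min(m,2^{J-l})=O\{m\log(4n/m)\}$ ancestors. Updating these, and the totals $T_j$, costs $O\{n2^{-r}(r+1)+\log n\}$ in round $r$. The sum over rounds is $O(n)$.

*Proof of (b).* Choose $y_0$ and $y_j^\pm$ with $F(y_0)=1/2$ and $F(y_j^\pm)=(1\pm\mu_j)/2$. Consider the event that the clean data satisfy
$$|T_j(y_0)|\le n\mu_j/16,\qquad T_j(y_j^-)\ge7n\mu_j/16,\qquad T_j(y_j^+)\le-7n\mu_j/16$$
for all $j\le J$ with $\mu_j\ge C_1\sqrt{x/n}$. By Lemma 5 it fails with probability at most $\sum4\exp(-n\mu_j^2/512)$, summed over those $j$. This is at most $e^{-x}$ for a large absolute $C_1$.

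Now contaminate the data. An interval of length $L\le2^j$ meets at most two blocks of level $l=\lceil\log_2L\rceil$. It changes $T_j$ by at most $4b_l\le30\sqrt{L\ell(L)}$. A longer interval meets at most $L2^{-j}+2$ blocks of level $j$. It changes $T_j$ by at most $10L\mu_j+20\sqrt{L\ell(L)}$. With $H=\sum_I\sqrt{|I|\ell(|I|)}$, the total change is at most $30H+n\mu_j/10$.

Let $m=\max(C_1\sqrt{x/n},\,480H/n)$, and let $j^*$ be the largest $j\le J$ with $\mu_j\ge m$. If there is none, the claim is trivial. For $j\le j^*$ the change is less than $3n\mu_j/16$. So the observed data satisfy
$$|T_j(y_0)|\le n\mu_j/4\quad(j\le j^*),\qquad T_{j^*}(y_{j^*}^-)>n\mu_{j^*}/4.$$
By monotonicity, $T_j(y_{j^*}^-)\ge-n\mu_j/4$ for all $j\le j^*$. Hence $d(y_{j^*}^-)=1$. Likewise $d(y_{j^*}^+)=-1$.

Both guards thus lie in $[y_{j^*}^-,y_{j^*}^+]$, and the quantile error is at most $\mu_{j^*}/2$. Either $\mu_{j^*}\le\sqrt2\,m$, or $j^*=J$ and $\mu_J\le\sqrt{\ell(n)/n}$.

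*Proof of (c).* Choose $y^\pm$ with $F(y^\pm)=1/2\pm\mu_J/16$. By Lemma 5(ii),
$$\mathbb P\{|T_j(y^\pm)|>n\mu_j/4\}\le2\exp(-n\mu_j^2/128).$$
These bounds sum to $o(1)$, because $n\mu_J^2\ge\frac12\log(J+2)\to\infty$. So, with probability tending to one, $d(y^\pm)=0$ and $[y^-,y^+]\subseteq[G^-,G^+]$. Also $F(\bar X)-1/2=O_P(n^{-1/2})=o_P(\mu_J)$. So $\bar X$ lies in $[y^-,y^+]$ with probability tending to one. ∎

## D Proof of Theorem 4

Take $\sigma=1$. Let $r_j$ be the rank of $a_j$ among the levels with $\pi_j>0$, breaking ties arbitrarily.

*Upper bound.* By rearrangement,
$$\Psi\le\sum_ja_j\sqrt{\log\{e(j+1)\}}\le\sum_j2^j\pi_j.$$
Hence $\mu:=160\Psi\le1/2$. Use the pyramid with
$$b_j=2^j\mu+5\cdot2^{j/2}\sqrt{\log(er_j)}$$
when $\pi_j>0$, and $b_j=\infty$ otherwise. Lemma 5(iii) applies with $y_j=3\sqrt{\log(er_j)}$.

An interval of length $2^j$ meets at most two blocks of level $j$. For large $n$, a permitted contamination therefore changes $T_J$ by at most
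$$4n\sum_j\pi_jb_j\le n\mu/80+20n\Psi<n\mu/4.$$
Let $z$ be the $(1+\mu)/2$ quantile of $N(0,1)$. On clean data, $\mathbb ET_J(\theta-z)\ge n\mu/2$ and $\mathbb ET_J(\theta+z)\le-n\mu/2$. By Lemma 5(ii), with probability tending to one these totals keep their signs under every permitted contamination. The estimator $\inf\{y:T_J(y)\le0\}$ then has error at most $z\le C\Psi$.

*Lower bound.* Let $N=2^{j}$ for the largest $j$ with $\pi_j>0$. We claim that every set of $r$ levels up to $\log_2N$ carries a decomposition with
$$\mathbb E|f_B|\le\frac{C_2\sqrt{|B|}}{r\sqrt{\log(er)}},\tag{10}$$
where $C_2$ is absolute and $f_B=0$ at other levels.

For $r<6$, take $f_B=r^{-1}\sum_{i\in B}x_i$. For $r\ge6$, apply Lemma 4 to the finest $r'=\lfloor r/2\rfloor$ levels, with $u=\sqrt{\log r'}$. Put $f_B=g_B$ at those levels, and $f_B=Q_B/(r-r')$ at the other $r-r'$ levels. This is a decomposition, because the $Q_B$ at any one level add up to $Q_{\{1,\dots,N\}}$. Lemma 4 gives $\mathbb E|Q_B|\le2\sqrt{|B|}\,r'^{-1/4}$, and (10) follows.

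Let $f^{(r)}$ be this decomposition for the levels of rank at most $r$. Put
$$d_r=(a_{(r)}-a_{(r+1)})\,r\sqrt{\log(er)},\qquad D=\sum_rd_r.$$
Summation by parts gives $D\ge\Psi$. The convex combination $f=\sum_r(d_r/D)f^{(r)}$ is again a decomposition. By (10), at level $j$ it satisfies
$$\mathbb E|f_B|\le C_22^{j/2}a_j/D=C_22^j\pi_j/D.$$

Apply Lemma 3 on consecutive blocks of length $N$, with $\Delta=D/C_2$ and $\zeta$ small. The expected number of level-$j$ blocks in the cover is at most $3\pi_jn/4$. By the law of large numbers, the cover is permitted with probability tending to one. The same data are then a permitted contamination at $\theta=0$ and a clean sample at $\theta=\Delta$. Hence $B(\pi)\ge\Delta/2\ge\Psi/(2C_2)$. ∎
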